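# Using Small Auxiliary Problems to Recover the Analytic Center After Multiple Central Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the recovery of an approximate analytic center of a polytope after $q$ cuts are placed through the current one, assuming that they leave a nonempty interior. The standard procedures take $O(q\log q)$ Newton steps, after either weakening the cuts or solving an auxiliary problem in $q$ variables. We show that $\lceil 50\sqrt q\,\rceil$ Newton steps suffice for the unmodified cuts, when they are interleaved with $O(\sqrt q\log(2q/\rho))$ linear systems of size $q\times q$. Here $\rho$ is the width of the cone of cuts. We also show that the old Hessian need never be replaced. Given the Gram matrix of the cuts, $O(q^{2/3}\log^{1/3}(2q))$ solves with that Hessian suffice, together with as many auxiliary convex problems in $O(q)$ variables. The order $\sqrt q$ is optimal for methods that move along line segments in a wide neighborhood. For a small fixed tolerance, the exponent $2/3$ is optimal for deterministic methods that see the old constraints only through the projection defined by the old Hessian.

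**Key words:** Cutting plane, analytic center, multiple cuts, Newton's method, lower bounds.

## 1 Introduction

An analytic center cutting plane method keeps a polytope in $\mathbb R^n$ that contains a target convex set, and calls a separation oracle at an approximate analytic center. After one cut through that point, a new center can be found in $O(1)$ Newton steps (Ref. 2). In applications the oracle often returns $q$ cuts together (Ref. 3). Our subject is the cost of the update as a function of $q$, independently of the dimension and of the number of old constraints.

Goffin and Vial (Ref. 4) obtain a restart direction from a nonlinear program in $q$ variables, and then need $O(q\log(q+1))$ Newton steps. Ref. 5 treats the homogeneous case. Mitchell and Ramaswamy (Ref. 1, Theorem 4.2) prove an $O(q\log q)$ bound without the nonlinear program. Their Selective Orthonormalization weakens the cuts until the normals have nonnegative inner products in the metric of the inverse Hessian. Both Refs. 1 and 4 begin by computing inner products between the cuts in this metric, and count only the subsequent Newton steps.

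The order $\sqrt q\log q$ should not be regarded as new. It is mentioned in passing in §3 of Ref. 1, though not proved there. Moreover, Dvurechensky and Nesterov (Ref. 6, Theorem 6) minimize a self-concordant function in $O(\sqrt{\Delta\log(\Delta D)})$ steps, where $\Delta$ is the initial gap and $D$ is the diameter of a level set. With $\Delta=O(q\log q)$ and $D$ polynomial in $q$, this gives the same order.

Another way to economize is to retain the old factorization. Partial updating (Ref. 7) spends one solve on each old constraint whose slack changes by a fixed factor, and there may be order $q$ of these. Jiang, Kyng and Zöcklein (Ref. 8) recenter after a long step by solving a fixed point equation that involves a single projection matrix. Their fast algorithm is randomized and forms that matrix explicitly.

In this paper, we give two procedures, neither of which alters the cuts.

- The first takes $\lceil50\sqrt q\,\rceil$ Newton steps that involve the old constraints (Theorem 4.1). Between these it solves $q\times q$ systems. If these are also charged as Newton steps, the total for the cuts of Ref. 1 is $O(\sqrt q\log 2q)$.
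- The second uses only the old Hessian, and solves $O(q^{2/3}\log^{1/3}(2q))$ systems with it once the Gram matrix of the cuts is known (Theorem 5.1). Each iteration calls for an auxiliary convex problem in $O(q)$ variables. We count these problems but not the work inside them, and we make no claim about running time on dense data.

The paper is arranged as follows. Notation is set up in §2. The first procedure is developed in §3 and §4, and the second in §5. Lower bounds are proved in §6, among them one showing that short steps on the full system cannot improve on $\sqrt q\log q$. Consequences for cutting plane algorithms are drawn in §7, and §8 concludes.

## 2 Preliminaries

Products, quotients and functions of vectors are taken componentwise, $e$ is a vector of ones, and $\|\cdot\|$ is the Euclidean norm. For positive definite $H$, let $\|d\|_H=(d^THd)^{1/2}$ and $\|w\|_H^*=(w^TH^{-1}w)^{1/2}$.

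The current polytope is $P=\{x:Ax\ge b\}$, where $A\in\mathbb R^{m\times n}$ has rank $n$. We are given $x_0$, $s_0=Ax_0-b>0$ and $y_0>0$ with
$$A^Ty_0=0,\qquad \|y_0s_0-e\|\le 0.03 .$$
As in Ref. 1, the old Hessian is $H_0=A^T\operatorname{diag}(y_0/s_0)A$. The cuts are $W^T(x-x_0)\ge0$, where $W=[w_1,\dots,w_q]$ is scaled so that $\|w_j\|^*_{H_0}=1$. Their *Gram matrix* is $W^TH_0^{-1}W$, and their *width* is
$$\rho=\min\{\|W\lambda\|_{H_0}^*:\lambda\ge0,\ e^T\lambda=1\}\le 1 .$$

We assume $\rho>0$, which by Gordan's theorem says that the new polytope has an interior. We need neither $q\le n$ nor linear independence. The cuts are *acute* if their Gram matrix has nonnegative entries, as it does after Selective Orthonormalization (Ref. 1, Theorem 3.1). In that case $\|W\lambda\|^*_{H_0}\ge\|\lambda\|$ for $\lambda\ge0$, so $\rho\ge q^{-1/2}$.

The linear equations of the new system are
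$$s=Ax-b,\qquad \sigma=W^T(x-x_0),\qquad A^Ty+W\lambda=0. \tag{1}$$
A solution is *$\theta$-centered* if $s,y,\sigma,\lambda>0$ and $\|(ys,\lambda\sigma)-e\|\le\theta$. The analytic center is the solution with $\theta=0$, and is marked by a star. Any two solutions of (1) satisfy
$$(s-s')^T(y-y')+(\sigma-\sigma')^T(\lambda-\lambda')=0. \tag{2}$$
For nonnegative scalars, the arithmetic-geometric mean inequality gives
$$(s-s')(y-y')\le\big(\sqrt{ys}-\sqrt{y's'}\big)^2. \tag{3}$$

**Lemma 2.1** *If two solutions of (1) are $\theta$-centered with $\theta\le0.03$, then $\|s/s'-e\|\le3\theta$.*

**Proof:** For each of the $m+q$ constraints, let $r$ be the ratio of its two slacks, let $p,p'$ be its two complementarity products, and let $\chi=|\sqrt r-1/\sqrt r|$. Its term in (2) equals
$$-\chi^2+(p-1)(1-1/r)-(p'-1)(r-1).$$
Both $|r-1|$ and $|1-1/r|$ are at most $\chi+\chi^2$. Summing gives $\|\chi\|^2\le2\theta(\|\chi\|+\|\chi\|^2)$. Hence $\|\chi\|\le2\theta/(1-2\theta)$, and $\|r-e\|\le\|\chi\|+\|\chi\|^2\le3\theta$. $\square$

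## 3 Newton Steps in the Space of the Cuts

The first procedure gives the cuts a common weight $t$, and raises $\sqrt t$ from 0 to 1 in equal increments. Weighted centers were used with multiple cuts in Ref. 9, and the use of square roots of the products comes from target following (Ref. 10). During an increment only the old constraints are linearized, as in proximal Newton methods (Ref. 11). What remains is a monotone complementarity problem of size $q$, which we treat by the method of Ref. 12.

Fix a positive definite $H$ and let $G=W^TH^{-1}W$. A positive pair $(\lambda,\sigma)$ is *close to $t$* if $\|\lambda\sigma/t-e\|\le0.02$. Given a target $t'$ and a shift $h\in\mathbb R^n$, a *minor step* adds to the pair the solution of
$$\Delta\sigma=G\Delta\lambda+W^Th,\qquad \sigma\Delta\lambda+\lambda\Delta\sigma=t'e-\lambda\sigma .$$
This is a linear system with the positive definite $q\times q$ matrix $G+\operatorname{diag}(\sigma/\lambda)$.

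**Lemma 3.1** *Let $(\lambda,\sigma)$ be close to $t$, let $|t'/t-1|\le1/(20\sqrt q)$, and let $\|h\|_H\le0.05\sqrt t$. The minor step gives a positive pair with $\|\lambda^+\sigma^+/t'-e\|\le0.004$.*

**Proof:** Put $p=\sqrt{\sigma/\lambda}\,\Delta\lambda$ and $p'=\sqrt{\lambda/\sigma}\,\Delta\sigma$. Since $\|t'e-\lambda\sigma\|\le0.07t$, we have $\|p+p'\|^2\le(0.07t)^2/(0.98t)=0.005t$. Also
$$p^Tp'=(\|W\Delta\lambda\|_H^*)^2+h^TW\Delta\lambda\ge-\tfrac14\|h\|_H^2 .$$
Therefore $\|p\|^2+\|p'\|^2\le0.00625t$. The relative changes $p/\sqrt{\lambda\sigma}$ and $p'/\sqrt{\lambda\sigma}$ have norm below $0.08$, so positivity is kept. Finally, $\lambda^+\sigma^+-t'e=pp'$ has norm at most $0.003125t\le0.004t'$. $\square$

Set $N=\lceil50\sqrt q\,\rceil$ and $t_k=(k/N)^2$. Let $r$ be a vector with $\|r\|_H\le0.05$. From a pair close to $t_k$ we want a pair close to $t_{k+1}$ such that
$$\sigma^+-\sigma=G(\lambda^+-\lambda)+W^Tr. \tag{4}$$

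**Lemma 3.2** *For $1\le k<N$, such a pair is found in $\lceil N/k\rceil$ minor steps.*

**Proof:** Let $M=\lceil N/k\rceil$. In each step use $h=r/M$, and multiply $t$ by
$$(1+1/k)^{2/M}\le\exp(2/N)\le1+1/(20\sqrt q).$$
Since $\|h\|_H\le0.05k/N\le0.05\sqrt t$, Lemma 3.1 applies throughout. The shifts add up to $r$, which gives (4). $\square$

**Lemma 3.3** *Let $H=H_0$. A pair close to $t_1$ that satisfies (4) with $\lambda=\sigma=0$ is found in $O(\sqrt q\log(2q/\rho))$ minor steps.*

**Proof:** Begin with $t=0.02q^{-3/2}$, $\lambda=te$ and $\sigma=G\lambda+e$. The entries of $G$ lie in $[-1,1]$, so this pair is close to $t$. Take minor steps with $h=0$, multiplying $t$ by $1+1/(20\sqrt q)$, until $\|\lambda\|\le0.01t$. At least one step is taken. The equation $\sigma=G\lambda+e$ persists, so
$$\rho^2\|\lambda\|^2\le\lambda^TG\lambda\le\lambda^T\sigma\le1.02\,qt .$$
Thus the test is met by the time $t\ge10200\,q/\rho^2$.

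Now replace $\sigma$ by $G\lambda+W^Tr$. Each component changes by at most $1.05$, so $\|\lambda\sigma/t-e\|\le0.004+0.0105$. The pair is therefore positive and close to $t$. Move $t$ to $t_1$ by further minor steps with $h=0$. In each of the two phases $\log t$ changes by $O(\log(2q/\rho))$, and the bound follows. $\square$

## 4 Updating the Analytic Center

**Procedure A**

**Step 0:** Set $(x,y,\lambda)=(x_0,y_0,0)$ and $k=0$.

**Step 1:** Form $H=A^T\operatorname{diag}(y/s)A$, $G=W^TH^{-1}W$ and $r=H^{-1}A^T(e/s-y)$.

**Step 2:** Find $(\lambda^+,\sigma^+)$ close to $t_{k+1}$ and satisfying (4), by Lemma 3.3 if $k=0$ and by Lemma 3.2 otherwise.

**Step 3:** Set $d=r+H^{-1}W(\lambda^+-\lambda)$, $x^+=x+d$ and $y^+=e/s-(y/s)(Ad)$. Accept the new point and increase $k$ by one. If $k=N$, STOP. Otherwise go to Step 1.

Steps 1 and 3 make up a *major step*. This is a primal-dual Newton step for the old constraints, and it needs one factorization. For dense data with $q\le n$ it costs $O(mn^2)$ operations including the formation of $G$, the same order as a Newton step in Ref. 1.

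**Lemma 4.1** *Suppose iteration $k$ begins at a solution of (1) with $s,y>0$ and $\|ys-e\|\le0.03$, where $(\lambda,\sigma)$ is close to $t_k$, or is zero if $k=0$. Then $\|r\|_H\le0.031$, the new point satisfies (1), and*
$$\|(Ad)/s\|\le0.093,\qquad s^+,y^+>0,\qquad\|y^+s^+-e\|\le0.02 .$$

**Proof:** The matrix $\operatorname{diag}(\sqrt{y/s})AH^{-1}A^T\operatorname{diag}(\sqrt{y/s})$ is an orthogonal projection. Hence $\|r\|_H\le\|(e-ys)/\sqrt{ys}\|\le0.031$, and Step 2 can be carried out. By (4), $W^Td=\sigma^+-\sigma$. Also
$$A^Ty^++W\lambda^+=A^T(e/s)-Hd+W\lambda^+=A^Ty+W\lambda=0,$$
so (1) is preserved.

Since $|\sqrt a-1|\le|a-1|$, a pair close to $t\le1$ has $\|\sqrt{\lambda\sigma}-\sqrt t\,e\|\le0.02$. It follows that
$$\big\|\sqrt{\lambda^+\sigma^+}-\sqrt{\lambda\sigma}\big\|\le0.04+\sqrt q/N\le0.06 .$$
From the definition of $d$ and (3),
$$\|d\|_H^2=d^THr+(\sigma^+-\sigma)^T(\lambda^+-\lambda)\le0.031\|d\|_H+0.06^2 .$$
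Thus $\|d\|_H\le0.091$, and $u=(Ad)/s$ satisfies $\|u\|\le0.091/\sqrt{0.97}\le0.093$. In particular $s^+>0$. With $\kappa=ys$,
$$y^+s^+-e=(e-\kappa u)(e+u)-e=(e-\kappa)u-\kappa u^2 .$$
This has norm at most $0.03(0.093)+1.03(0.093)^2<0.02$, which also shows $y^+>0$. $\square$

**Theorem 4.1** *For any $q$ central cuts of width $\rho>0$, Procedure A finds a $0.03$-centered point in $\lceil50\sqrt q\,\rceil$ major steps. It takes $O(\sqrt q\log(2q/\rho))$ minor steps in total, which is $O(\sqrt q\log 2q)$ for acute cuts.*

**Proof:** Lemma 4.1 applies inductively. Since $t_N=1$, the final residual is at most $0.02\sqrt2<0.03$. The minor steps are those of Lemma 3.3, and at most $\sum_{k=1}^{N-1}\lceil N/k\rceil\le N(2+\log N)$ more. $\square$

## 5 Updating Without a New Hessian

We now allow solves with $H_0$ only. Translate so that $x_0=0$, and multiply the $i$th old constraint by $\sqrt{(y_0)_i/(s_0)_i}$, rescaling its multiplier inversely. The products and $H_0$ are unchanged, and now
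$$s_0=y_0=:v,\qquad A^Tv=0,\qquad H_0=A^TA,\qquad s=v+Ax .$$

Let $f(z)=\sqrt{z^2+4}$. Positive numbers with product 1 and difference $z$ have sum $f(z)$. Thus $a:=s^*-y^*$ satisfies $f(a)=s^*+y^*$. Our iteration for finding $a$ is of Peaceman–Rachford type (Ref. 13). This parametrization, a bound like (5) below, and a progress measure that grows only linearly in the large entries of $a$ are all used in Ref. 8. The new ingredient is to treat a constraint exactly once its iterate reaches a threshold $K\ge 8$, and to charge this to the progress measure.

**Lemma 5.1** *The vector $a$ satisfies*
$$\sum_{i=1}^m\frac{a_i^2}{|a_i|+4}\le2q. \tag{5}$$

**Proof:** Applying (2) to the new center and the initial point gives $(s^*-v)^T(y^*-v)=-q$. Equivalently,
$$\sum_iv_i(f(a_i)-2)=q+\|e-v\|^2 .$$
Now use $v_i\ge0.98$, $\|e-v\|\le0.03$, and $f(a_i)-2=a_i^2/(f(a_i)+2)\ge a_i^2/(|a_i|+4)$. $\square$

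The old constraints are split into a set $I$ of *promoted* constraints and its complement $J$. Given $z\in\mathbb R^J$ and $\epsilon>0$, the *auxiliary problem* is to find a solution of (1) with
$$s_J+y_J=f(z),\qquad s_I,y_I,\sigma,\lambda>0,\qquad\|(y_Is_I,\lambda\sigma)-e\|\le\epsilon. \tag{6}$$
For $\epsilon=0$ these are the optimality conditions for minimizing the self-concordant function
$$\tfrac12\|s_J-f(z)\|^2-\sum_{i\in I}\log s_i-\sum_j\log\sigma_j .$$
Its domain is nonempty. A direction of recession would satisfy $Ad\ge0$, which forces $d=0$. Hence a minimizer exists.

The auxiliary problem has only $|I|+q$ unknowns. Indeed $H_0x=A^Ts$, so with $u=s_I+y_I$ the dual equation in (1) is equivalent to
$$x=H_0^{-1}\big(A_J^Tf(z)+A_I^Tu+W\lambda\big). \tag{7}$$
Thus $s_I$, $y_I$ and $\sigma$ are affine functions of $(u,\lambda)$. Their linear parts come from the Gram matrix of $[A_I^T,W]$, which is extended by one solve when $I$ gains an element. Their constant parts need one solve, and recovering $x$ needs one more.

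**Procedure B**

**Step 0:** Set $I=\emptyset$, $J=\{1,\dots,m\}$ and $z=0$.

**Step 1:** Solve the auxiliary problem. If the solution is $\theta$-centered, STOP. Otherwise let $\tilde z=s_J-y_J$.

**Step 2:** If $\|\tilde z\|_\infty\le K$, set $z=\tilde z$ (a *full step*). Otherwise move $z$ toward $\tilde z$ as far as the box $[-K,K]^J$ permits, and transfer from $J$ to $I$ one index with $|z_i|=K$ (a *promotion*). Go to Step 1.

For the analysis define, for $i\in J$,
$$\phi_i=(z_i-a_i)^2-\max\{|a_i|-K,0\}^2,\qquad g_i=(z_i-a_i)^2-(f(z_i)-f(a_i))^2,$$
and let $\Phi=\sum_J\phi_i$ and $\Gamma=\sum_Jg_i$. The term subtracted in $\phi_i$ is the squared distance from $a_i$ to $[-K,K]$. Since $z$ stays in the box, $\phi_i\ge0$.

**Lemma 5.2** *If $|a_i|\le2K$ then $g_i\ge(z_i-a_i)^2/(3K^2)$. Otherwise $g_i\ge|a_i|/(5K)>2/5$. In both cases $\phi_i\le20K^2g_i$.*

**Proof:** Write $z_i=\xi-1/\xi$ and $a_i=\xi'-1/\xi'$ with $\xi,\xi'>0$, and put $p=\xi\xi'$. Then
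$$z_i-a_i=(\xi-\xi')(1+1/p),\qquad f(z_i)-f(a_i)=(\xi-\xi')(1-1/p).$$
We have $\max\{\xi,1/\xi\}\le1+K$ and $\max\{\xi',1/\xi'\}\le1+|a_i|$. Therefore
$$g_i=\frac{4p\,(z_i-a_i)^2}{(1+p)^2}\ge\frac{(z_i-a_i)^2}{\max\{p,1/p\}}\ge\frac{(z_i-a_i)^2}{(1+K)(1+|a_i|)} .$$
This settles the first case. In the second, $|z_i-a_i|\ge|a_i|/2$ gives the bound on $g_i$, while $\phi_i\le(|a_i|+K)^2-(|a_i|-K)^2=4K|a_i|$. $\square$

**Lemma 5.3** *In every iteration, $\|\tilde z-a_J\|^2\le\|z-a_J\|^2-\Gamma+4\epsilon^2$.*

**Proof:** Apply (2) to the auxiliary solution and the center. By (3) and (6), the promoted constraints and the cuts contribute at most $\epsilon^2$. Hence $(s_J-s_J^*)^T(y_J-y_J^*)\ge-\epsilon^2$, and
$$\|\tilde z-a_J\|^2=\|f(z)-f(a_J)\|^2-4(s_J-s_J^*)^T(y_J-y_J^*)\le\|f(z)-f(a_J)\|^2+4\epsilon^2 .$$
The definition of $\Gamma$ completes the proof. $\square$

For a tolerance $0<\theta\le0.03$, choose
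$$\mu=\frac{\theta^2}{16K^4},\quad R=\Big\lceil20K^2\log\frac{16Kq}{\mu}\Big\rceil,\quad T=R+\Big\lceil\frac{41q}K\Big\rceil+1,\quad\epsilon^2=\frac\mu{8T}.$$

**Lemma 5.4** *Procedure B stops within $T$ iterations, after at most $41q/K$ promotions.*

**Proof:** Initially $\phi_i\le\min\{a_i^2,2K|a_i|\}\le4Ka_i^2/(|a_i|+4)$, so $\Phi\le8Kq$ by (5). By Lemma 5.3 and convexity, a move toward $\tilde z$ raises $\Phi$ by at most $4\epsilon^2$. Removing an index from $J$ does not raise it. By Lemma 5.2, a full step gives
$$0\le\Phi^+\le\Phi-\Gamma+4\epsilon^2\le\Big(1-\frac1{20K^2}\Big)\Phi+4\epsilon^2. \tag{8}$$

We count the promotions among the first $T$ iterations. By (5), at most $8q/K$ indices have $|a_i|\ge K/2$. Promoting any other index lowers $\Phi$ by at least $K^2/4$. This can happen at most $4(8Kq+4T\epsilon^2)/K^2\le33q/K$ times. So there are at most $41q/K$ promotions.

Suppose that none of the first $T$ iterations stops. Then they include at least $R+1$ full steps. At the start of the iteration containing full step number $R+1$,
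$$\Phi+4\epsilon^2\le8Kq\exp\big(-R/(20K^2)\big)+4T\epsilon^2\le\mu .$$
By (8), $\Gamma\le\mu<2/5$. Lemma 5.2 then shows that $|a_i|\le2K$ for all $i\in J$, and that $\|z-a_J\|^2\le3K^2\mu$. With Lemma 5.3, this gives $\|\tilde z-z\|\le4K\sqrt\mu$. Since $4y_Js_J=f(z)^2-\tilde z^2$,
$$\|y_Js_J-e\|=\tfrac14\|z^2-\tilde z^2\|\le\tfrac K2\|z-\tilde z\|\le\theta/2 .$$
For $i\in J$, the numbers $s_i$ and $y_i$ have positive sum and product, so both are positive. As $\epsilon\le\theta/2$, the auxiliary solution is $\theta$-centered. The procedure would then have stopped, a contradiction. $\square$

Taking $K=\max\{8,(q/\log 2q)^{1/3}\}$ gives the second main result.

**Theorem 5.1** *Fix $0<\theta\le0.03$, and let $q$ central cuts of positive width be given with their Gram matrix. Procedure B finds a $\theta$-centered point in $O(q^{2/3}\log^{1/3}(2q))$ iterations, independently of $m$, $n$ and $\rho$. An iteration requires at most three solves with $H_0$, a constant number of products with $A$, $W$ and their transposes, and one auxiliary problem in $O(q)$ variables.*

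## 6 Lower Bounds

In the examples of this section $x_0$ is the exact analytic center. The scaling of the cuts plays no role.

### 6.1 Methods That Follow a Path

For $0<\gamma\le1/2$, let $\mathcal N_\gamma$ be the set of interior points of $P$ that extend to a solution of (1) with $\gamma\le y_is_i\le1/\gamma$ for all $i$. Nothing is required of the cuts. In the notation of Lemma 4.1, all entries of $s^+/s$, $sy$ and $sy^+$ lie in $[0.9,1.1]$. By linear interpolation, each major step of Procedure A is a segment in $\mathcal N_{1/2}$.

The next result allows arbitrary directions and step lengths. Repeated constraints are used to bend the path as in Ref. 14, and segments are counted as in Ref. 15.

**Theorem 6.1** *For $q\ge(180/\gamma)^2$ there is a polytope with $q\le n$ linearly independent acute central cuts that has the following property. Every polygonal path in $\mathcal N_\gamma$ from the ellipsoid $\|x-x_0\|_{H_0}\le1$ to a $\frac12$-centered point has at least $\gamma\sqrt q/45$ segments.*

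**Proof:** Let $k=\lfloor\gamma\sqrt q/15\rfloor\ge12$ and $p=\lceil32k/\gamma^2\rceil$. The variables are $z,\xi_1,\dots,\xi_k,u_1,\dots,u_q$. The old constraints are
$$z\ge0,\qquad-1\le u_j\le1,\qquad\xi_i\ge0,\qquad\xi_i\ge z-k-i,\qquad\xi_i\le4k\ \ (p\text{ copies}).$$
At the old center $u=0$ and $1/z_0=\sum_i1/(\xi_i-z_0+k+i)\ge1/6$. So $z\le2z_0\le k$ on the ellipsoid. The cuts are $z+u_j\ge z_0$. They are acute, because each $u_j$ forms its own diagonal block of $H_0$.

At a point of $\mathcal N_\gamma$, the dual equation for $\xi_i$ says that the multipliers of its two lower bounds have the same sum as those of its upper bounds. This sum is at least $p\gamma/(4k)$. One lower bound therefore has slack at most $8k/(p\gamma^2)\le1/4$, so
$$0\le\xi_i-\max\{0,z-k-i\}\le1/4. \tag{9}$$
Suppose $z$ covers $[k+i-1,k+i+1]$ along one segment. At the two ends of this interval we have $\xi_i\ge0$ and $\xi_i\ge1$. Then $\xi_i\ge1/2$ at its midpoint, contradicting (9). Hence each segment covers less than three units of $[k,2k+1]$.

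It remains to show that $z>2k+1$ at a $\frac12$-centered point. If not, (9) gives $\xi_i\le2k$, so each upper bound on $\xi_i$ has multiplier at most $3/(4k)$. The multipliers of the constraints $\xi_i\ge z-k-i$ then sum to at most $3p/4$. By the dual equation for $z$, $e^T\lambda\le3p/4$. But $\sigma_j\le2k+2$, so $\lambda_j\ge1/(4k+4)$. Thus
$$q\le3p(k+1)\le198k^2/\gamma^2<q,$$
a contradiction. At least $(k+1)/3\ge\gamma\sqrt q/45$ segments are needed. $\square$

A method that also takes short steps in the slacks of the cuts, such as that of Ref. 6, loses a further logarithm. The argument is a distance estimate in the spirit of Ref. 16.

**Theorem 6.2** *Let $P=[-1,1]^q$, with the cuts $x_j\ge0$. Suppose a method starts at $x>0$ with $\|x\|_{H_0}\le1$, keeps $x>0$, and takes steps with $\|\Delta\sigma/\sigma\|\le1$. It needs at least $\frac12\sqrt q\log(q/8)$ steps to reach a $\frac12$-centered point.*

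**Proof:** Here $H_0$ is twice the identity, so initially $\sum_j\log x_j\le-\frac q2\log2q$. At the end, the dual equation gives $1/(2x_j)\le3/(2(1-x_j))$, so $x_j\ge1/4$. A step raises $\sum_j\log x_j$ by at most $\sqrt q$. $\square$

### 6.2 Methods That Use Only the Old Hessian

Scale as in §5, so that $v=e$, and let $\Pi=AH_0^{-1}A^T$. A *projection method* is given the vectors $\omega_j=AH_0^{-1}w_j$, and hence the Gram matrix. It may ask for $\Pi\zeta$ for adaptively chosen vectors $\zeta$, and all other computation is free. It must return the slack vector $s$ of a $\theta$-centered point. Multiplying (7) by $A$, and noting that $\sigma_j=\omega_j^T(s-e)$, shows that Procedure B is such a method. We use a resisting oracle of the kind introduced in Ref. 17.

**Theorem 6.3** *Let $0<\theta\le10^{-4}$ and $q=6K(K-1)^2$, where $K\ge2$ is an integer. Every deterministic projection method needs more than $K^2/4-1=\Omega(q^{2/3})$ queries on some instance consisting of a polytope and $q$ copies of one central cut.*

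**Proof:** We first describe a family of instances. Let $M=K^2$. Split the $m$ coordinates into blocks of sizes $2M$, $2M$ and $4K(K-1)^2$, and let $\bar s$ take the values $K$, $1/K$ and $1/2$ on them. Then
$$e^T(\bar s-e)=0,\qquad\sum_i(\bar s_i+1/\bar s_i-2)=q .$$
For $j$ modulo $M$, let $u_j$ and $u_j'$ be orthonormal vectors with zero sum, supported on the first and second blocks respectively. The vectors
$$\ell_j=\tfrac12(u_j+u_{j+1}+u_j'-u_{j+1}')$$
together with $(\bar s-e)/\|\bar s-e\|$ are orthonormal and orthogonal to $e$. Take them as the columns of $A$. The polytope $e+Ax\ge0$ has analytic center $0$.

Let $\beta=(M-1)/(M+1)$ and $c_j=\beta^j+\beta^{M-j}$ for $0\le j\le M$, so that $c_0=c_M$. Since $\beta^M\ge1/9$, we have $2/3\le c_j\le2$. Also $|c_j-c_{j-1}|\le2/M$. With $c=\sqrt{\theta/10}$, put
$$\delta=c\sum_{j=1}^Mc_j\ell_j=\frac c2\sum_{j=1}^M\big[(c_j+c_{j-1})u_j+(c_j-c_{j-1})u_j'\big].$$
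Then $\|\delta/\bar s\|^2\le5c^2=\theta/2$. For $0<j<M$, the identity $1+\beta=K^2(1-\beta)$ gives
$$\ell_j^T(\delta/\bar s^2)=\frac c4\big[K^{-2}(c_{j-1}+2c_j+c_{j+1})-K^2(c_{j-1}-2c_j+c_{j+1})\big]=0 .$$

Let $s'=\bar s+\delta$, $y'=e/\bar s-\delta/\bar s^2$ and $\omega=\Pi(e-y')$. By the last display, $\omega$ is a combination of $\bar s-e$ and $\ell_0$, with coefficients depending only on $K$ and $\theta$. Take $w_j=A^T\omega$ and $\lambda'_j=1/q$ for every $j$. This gives a solution of (1) with
$$y's'=e-(\delta/\bar s)^2,\qquad\sigma_j'=(e-y')^T(s'-e)=q+\|\delta/\bar s\|^2 .$$
It is therefore $\theta$-centered. By Lemma 2.1, a correct output $s$ differs from $s'$ on the first block by at most $6\theta K$ in norm.

The vectors $u_j,u_j'$ are chosen while the method runs. Initially they are fixed on the arc of indices $\{0,1\}$, which determines $\omega$. When a query $\zeta$ arrives, we require all vectors not yet fixed to be orthogonal to $\zeta$, and then extend the arc by one index at each end. Every $\ell_j$ with $\ell_j^T\zeta\ne0$ is now determined, and hence so is $\Pi\zeta$.

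Suppose the method returns $s$ after at most $M/4-1$ queries. At least $M/2$ indices remain, and we choose their vectors orthogonal to $s$ as well. All these choices are possible, since the zero-sum vectors on each of the first two blocks form a space of dimension $2M-1$. For the remaining indices $u_j^T(s'-s)\ge2c/3$. So the difference on the first block has norm at least
$$(2c/3)\sqrt{M/2}>0.14\sqrt\theta\,K>6\theta K,$$
and the output is incorrect. $\square$

## 7 Implications for Cutting Plane Algorithms

In §5 of Ref. 1, selectively orthonormalized cuts are used in the algorithms of Ye (Ref. 3) and of Atkinson and Vaidya (Ref. 18). In the notation used there, the total numbers of cuts are $O(n^2q^2/\epsilon^2)$ and $O(nL^2)$, and the bounds on Newton steps carry an extra factor $\log q$. With Procedure A, a stage with $q_i$ such cuts takes $O(\sqrt{q_i}\log2q_i)=O(q_i)$ steps, even when minor steps are counted. The extra factor therefore disappears from both bounds.

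The cuts can also be left as the oracle returns them. Suppose $P$ has diameter $D$, and the new polytope contains a ball of radius $\epsilon$ about $\hat x$. Since $y_0^Ts$ is constant on $P$,
$$\|\hat x-x_0\|_{H_0}\le2y_0^Ts_0/\sqrt{0.97}\le3m .$$
The ellipsoid $\|x-x_0\|_{H_0}\le1/2$ lies in $P$, so $\|w_j\|\ge1/D$, and hence $w_j^T(\hat x-x_0)\ge\epsilon/D$. It follows that $\rho\ge\epsilon/(3mD)$. A stage then takes $O(\sqrt q)$ major steps and $O(\sqrt q\log(qmD/\epsilon))$ minor steps.

## 8 Conclusions

When computations in $O(q)$ variables are counted separately, an approximate analytic center can be recovered after $q$ unmodified central cuts in $O(\sqrt q)$ Newton steps. Given the Gram matrix, it can also be recovered with $O(q^{2/3}\log^{1/3}(2q))$ solves with the old Hessian alone. Within the classes of methods defined in §6, the first bound is optimal, and the second is optimal up to its logarithmic factor. Deep cuts, and lower bounds for randomized methods, are not treated here.
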